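# Learning Sparse Parametric-Output HMMs in Which Every State Is Aliased

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two states of a hidden Markov model (HMM) are *aliased* if they have the same output distribution. Efficient methods for recovering a transition matrix typically exclude aliasing or confine it to very few states. We study the opposite extreme. The hidden chain is the random walk on an unknown $d$-regular graph with $n$ vertices, and each vertex carries one of only $m$ output distributions. For all fixed $d\ge 30$ and $m\ge 6$, we prove that almost every such HMM is minimal and can be recovered exactly, up to the names of its states, in polynomial time from one output sequence. The degree may be arbitrarily large compared with $m$, and no condition number is assumed.

## 1 Introduction

An HMM describes a time series by a finite Markov chain, which is not observed, and an output distribution for each state. Many systems have far more states than distinguishable outputs. An ion channel has many conformations but few conductance levels (Fredkin and Rice, 1992). A robot with a weak sensor gets the same reading in many places (Chrisman, 1992). In both cases one wants the hidden transition structure itself.

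Three questions arise for such a model:

- *Minimality.* Are all the states needed to produce the output process?
- *Identifiability.* Can the transitions be read off the law of the outputs?
- *Learning.* Can this be done with polynomial data and time?

They are well understood when the states have linearly independent output distributions and the transition matrix is well conditioned (Mossel and Roch, 2005; Hsu et al., 2009; Anandkumar et al., 2012; Kontorovich et al., 2013). With aliasing, identifiability has been studied since Blackwell and Koopmans (1957); see also Ito et al. (1992). Weiss and Nadler (2015) answered all three questions when exactly two states are aliased. They showed that zeros in the transition matrix are then necessary for identifiability, and left heavier aliasing open. Some restriction is unavoidable, since general HMMs can encode noisy parities (Mossel and Roch, 2005).

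The closest work concerns HMMs with more states than output symbols. Huang et al. (2016) realize generic models from exact probabilities of short windows. Sharan et al. (2017) learn sparse, well-conditioned chains whose degree is at most a small power of the alphabet size, when each state has its own random output distribution. They also prove a sample lower bound for walks on regular graphs of polynomial degree. Bhaskara et al. (2019) treat randomly perturbed output distributions. These papers recover parameters by tensor decomposition, which relies on different states having different outputs.

Other results change the access to the model. Mahajan et al. (2023) and Liu and Moitra (2025) learn the output law from conditional queries. Cheng (2026) learns random automata, whose moves are determined by observed inputs.

**Main results.** We consider the walk on a uniformly random $d$-regular graph whose vertices receive independent uniform labels from $\{1,\dots,m\}$. The label determines the output distribution, so each state is aliased with about $n/m$ others. For fixed $d\ge30$ and $m\ge6$, the following hold with probability tending to one.

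1. Output words of length $O(\log n)$ span the whole state space (Theorem 1), and the HMM is minimal (Theorem 2).
2. The graph and all its labels can be computed in polynomial time from the probabilities of these words (Theorem 3).
3. One output sequence of polynomial length suffices for exact recovery (Theorem 4).

To our knowledge, this is the first polynomial-time recovery of the transition matrix of a random HMM with unobserved random moves and a bounded number of distinct output distributions. It includes the regime $d\gg m$, where the average label word is carried by exponentially many hidden paths.

The proof rests on three ideas. First, suitable moments are rescaled integers, so they can be estimated and rounded. We therefore need only an exact rank, and no singular value bound. Second, we prove full rank by exposing the labels in stages, so that each stage acts on a fixed subspace. Third, full rank determines the model only up to a rotation, and we remove this ambiguity by computing a subspace that contains a few individual states.

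Several tools come from earlier work. The removal of output noise follows Kontorovich et al. (2013), and Lemma 5 is classical realization theory (Carlyle and Paz, 1971). The walk counting is in the style of Friedman (2008) and Bordenave (2020). Unitary conjugation is used to enlarge subspaces by Lubotzky and Zelmanov (2008), and random pinning is used to simplify kernels by Coja-Oghlan et al. (2020). The last step is a local version of recovering a tree from distances (Buneman, 1971).

## 2 Definitions & Problem Setup

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $e_v$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\mathbb R^Q$ for the vectors supported on $Q\subset[n]$. The support of a subspace is the union of the supports of its vectors. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$ with $nd$ even. Unless stated otherwise, constants may depend on $d$ and $m$, and $n$ is large.

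**Aliased walks.** Let $G$ be a simple $d$-regular graph on $[n]$ with adjacency matrix $A$, and let $c:[n]\to[m]$ be a labelling. The HMM $H(G,c)$ has a hidden chain $(X_t)$ with transition matrix $A/d$, started from the uniform distribution. Given the chain, the outputs $Y_t$ are independent, and $Y_t$ has density $f_{\theta_{c(X_t)}}$. Let $D_a$ be the coordinate projection onto the vertices with label $a$.

**Assumptions.**

- **(A1)** The densities $f_{\theta_1},\dots,f_{\theta_m}$ are fixed, known, bounded and linearly independent.
- **(A2)** $G$ is uniform among simple $d$-regular graphs on $[n]$, for a fixed $d\ge30$.
- **(A3)** The labels are independent of each other and of $G$, and uniform on $[m]$, for a fixed $m\ge6$.

Known output parameters are also assumed in the analysis of Weiss and Nadler (2015). Observing the labels directly is a special case of (A1).

By (A1), the matrix $K_{ab}=\int f_{\theta_a}f_{\theta_b}$ is invertible. The functions $\varphi_a=\sum_b(K^{-1})_{ab}f_{\theta_b}$ satisfy
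$$\mathbb E[\varphi_a(Y_t)\mid X_t]=\mathbb 1\{c(X_t)=a\}. \tag{1}$$
Put $\kappa=\max_a\|\varphi_a\|_\infty\ge1$. We count one evaluation of $\varphi_a$ as one operation.

**Typical graphs.** Put $g=\lfloor\frac15\log_{d-1}n\rfloor$. There is $\beta\in(0,1)$, depending on $d$, such that the following hold w.h.p.

- **(G1)** Every ball of radius $g$ induces a graph with at most one cycle (Lubetzky and Sly, 2010, Lemma 2.1).
- **(G2)** On $\mathbf 1^\perp$, all eigenvalues of $A$ have modulus at most $2\sqrt{d-1}+1$ (Friedman, 2008).
- **(G3)** Every set $Q$ with $|Q|\le\beta n$ has at least $(d-3)|Q|$ neighbours (Hoory et al., 2006, Theorem 4.16).

By (G1), cycles of bounded length are far apart. Hence for fixed $h$, the ball of radius $h$ is a tree around all but $o(n)$ vertices.

For $Q$ as in (G3), counting edges shows that at most $3|Q|$ vertices have two or more neighbours in $Q$. So at least $(d-6)|Q|$ vertices have exactly one. No cancellation occurs at these vertices, and therefore
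$$|\operatorname{supp}v|\le\beta n\quad\Longrightarrow\quad|\operatorname{supp}Av|\ge(d-6)\,|\operatorname{supp}v|. \tag{2}$$

Let $B_k(u,v)$ be the number of non-backtracking walks of length $k$ from $u$ to $v$. These matrices are polynomials in $A$: $B_0=I$, $B_1=A$, $B_2=A^2-dI$, and $B_{k+1}=AB_k-(d-1)B_{k-1}$ for $k\ge2$.

**Six classes.** Fix six disjoint sets of $\lfloor m/6\rfloor$ labels. Let $C_1,\dots,C_6$ be the corresponding vertex sets and $E_1,\dots,E_6$ their coordinate projections. A vertex lies in each class with probability $\alpha\in[\frac1{11},\frac16]$. Define
$$F=E_1+E_2,\quad S=E_1-E_2,\quad F'=E_3+E_4,\quad S'=E_3-E_4,\quad M=C_5\cup C_6 .$$
Given the three unions $C_1\cup C_2$, $C_3\cup C_4$ and $M$, each is split into its two classes by independent fair coins.

## 3 Spanning the state space by short words

For a word $w=w_0\cdots w_k$ over $[m]$, define
$$x_w=D_{w_0}AD_{w_1}A\cdots AD_{w_k}\mathbf 1,\qquad N(w)=\langle\mathbf 1,x_w\rangle .$$
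The integer $N(w)$ counts the walks in $G$ with label sequence $w$. By (1), it is determined by the output law:
$$N(w)=nd^{k}\;\mathbb E\prod_{i=0}^k\varphi_{w_i}(Y_i). \tag{3}$$

Let $V_k$ be the span of the $x_w$ over words with $k+1$ letters. Since $\sum_ax_{wa}=d\,x_w$, we have $V_k\subset V_{k+1}$. Also $D_aV_k\subset V_k$ and $AV_k\subset V_{k+1}$. Our main tool is the following theorem. All proofs are in the appendices.

**Theorem 1.** *Assume (A2–A3) and let $\ell=\lceil18\log_2n\rceil$. Then w.h.p. $V_\ell=\mathbb R^n$.*

The proof has three stages, one for each pair of classes.

**A positive fraction of the space.** The first stage uses the split of $C_3\cup C_4$.

**Lemma 1.** *Let $L=4\lceil4\log_2n\rceil$. There is a subspace $Z\subset V_L\cap\mathbb R^{C_1\cup C_2}$, determined by $G$, $C_1\cup C_2$, $C_3$ and $C_4$, with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that $\Pr(\dim Z<\delta n)\le\varepsilon+o(1)$.*

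**Almost all of the space.** The second stage uses the split of $C_1\cup C_2$. Write $\mathcal K_h(Z)=Z+AZ+\dots+A^hZ$.

**Lemma 2.** *For all $\delta,\varepsilon\in(0,1)$ there is an integer $h$ such that the following holds for large $n$ and every $G$ satisfying (G1–G2). Let $Z$ be a fixed subspace with $\dim Z\ge\delta n$, and let $\Xi$ be a diagonal matrix of independent uniform signs. With probability at least $1-\varepsilon$, the space $\mathcal K_h(\Xi Z)$ has codimension at most $\varepsilon n$.*

**All of the space.** The third stage uses the split of $M$ to turn small dimension into small support.

**Lemma 3.** *Fix a subspace $U\subset\mathbb R^n$ and a set $J\subset[n]$. Let $\Omega$ contain each element of $J$ independently with probability $q$, and put $U_\Omega=\{v\in U:v|_\Omega=0\}$. If $\dim U\le qs/2$, then*
$$\Pr\big(|J\cap\operatorname{supp}U_\Omega|\ge s\big)\le e^{-qs/8}.$$

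For $Q\subset[n]$, define
$$W_h(Q)=\mathcal K_h(\mathbb R^Q)^\perp=\{v:\ (A^jv)|_Q=0\text{ for }0\le j\le h\}.$$

**Lemma 4.** *There are constants $h_0$ and $\varepsilon_0>0$ such that w.h.p., for every $\Lambda\subset[n]$ with $|\Lambda|\le\varepsilon_0n$,*
$$|\operatorname{supp}W_{h_0}(M\setminus\Lambda)|\le\beta n .$$

These lemmas show that if $\xi\perp V_\ell$, then $A^j\xi$ is sparse for all $j\le\log_2n$. By (2), this forces $\xi=0$.

## 4 Minimality and Identifiability

### 4.1 Minimality

**Theorem 2.** *Assume (A1–A3). W.h.p., no HMM with fewer than $n$ states has the same output law as $H(G,c)$, whatever its transitions and output distributions.*

### 4.2 Identifiability

We first recover the model up to an isometry, then find some of its states, and finally find all of them.

**The model up to isometry.**

**Lemma 5.** *Suppose $V_\ell=\mathbb R^n$. From the counts $N(w)$ for words with at most $2\ell+2$ letters, one can compute in polynomial time*
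$$\Phi^{\mathsf T}\Phi,\qquad\Phi^{-1}A\Phi,\qquad\Phi^{-1}D_a\Phi\ \ (a\in[m]),\qquad\Phi^{-1}\mathbf 1,$$
*for some invertible integer matrix $\Phi$.*

The matrix $\Phi$ is unknown. Still, by representing a vector $v$ as $\Phi^{-1}v$, we can apply $A$ and $D_a$, take inner products, and compute kernels and orthogonal projections. All computations below use this representation.

**Landmarks.** Let $\rho$ be the largest integer with $(d-1)^\rho\le(\log n)^{0.8}$, and put
$$r=\lfloor(\log n)^{0.6}\rfloor,\qquad R=\lfloor(\log n)^{0.9}\rfloor,\qquad W=W_\rho(M).$$
The space $W$ contains $e_q$ whenever the ball of radius $\rho$ around $q$ avoids $M$. It may also contain other vectors, produced by cancellation.

Join two vertices of $\operatorname{supp}W$ if their distance is at most $2r$, and call the resulting components *clusters*. A *landmark* is a vertex that forms a cluster by itself and whose ball of radius $r$ is a tree.

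**Lemma 6.** *W.h.p., every cluster has at most $20(\log n)^{1/4}$ vertices.*

Let $G_o$ be the graph induced on the ball of radius $g$ around $o$. A *branch at $x$* in $G_o$ is an acyclic component of $G_o-x$ that is joined to $x$ by exactly one edge. Its *level $k$* consists of its vertices at distance $k$ from $x$ in $G_o$. If no centre is mentioned, we take $o=x$. Under (G1), there are at least $d-2$ branches at every vertex.

**Lemma 7.** *W.h.p., level $R$ of every branch at every vertex contains a landmark.*

The following procedure separates the landmarks from each other and discards the vectors produced by cancellation.

**Algorithm 1 (finding states).**

1. Compute $W$, the orthogonal projection $P$ onto $W$, and the operators $O_k=PB_kS'B_k|_W$ for $1\le k\le r$.
2. Find all nonzero spaces $W(\lambda)=\{v\in W:O_kv=\lambda_kv\text{ for all }k\}$ with $\lambda\in\mathbb Z^r$ and $\|\lambda\|_\infty\le d^r$.
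3. Call $v$ a *candidate* if it spans one of these spaces and $\langle\mathbf 1,v\rangle=\|v\|^2=1$.
4. Return the candidates that satisfy
$$\langle B_kv,SB_kv\rangle=\langle B_kv,S\mathbf 1\rangle\qquad(1\le k\le r). \tag{4}$$

Equation (4) is a randomized test of whether $B_kv$ has entries in $\{0,1\}$.

**Lemma 8.** *Algorithm 1 runs in polynomial time. W.h.p. it returns only coordinate vectors, and it returns $e_q$ for every landmark $q$.*

**From landmarks to the graph.** Let $\mathcal L$ be the set of vertices found. For $q,q'\in\mathcal L$, the distance $\operatorname{dist}(q,q')$ is the least $k$ with $\langle e_q,A^ke_{q'}\rangle>0$. For each pair $q,q'\in\mathcal L$ at distance $2R$, we can therefore compute
$$\psi_{q,q'}(p)=\min\big\{R+2,\ \max\{\operatorname{dist}(q,p),\operatorname{dist}(q',p)\}-R\big\},\qquad p\in\mathcal L .$$
The *profile* of a vertex $y\in[n]$ is the function $\pi_y(p)=\min\{R+2,\operatorname{dist}(y,p)\}$ on $\mathcal L$.

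**Lemma 9.** *Assume (G1), and suppose $\mathcal L$ meets level $R$ of every branch at every vertex.*

*(i) The $n$ profiles are distinct. They are exactly the maximal functions, in the pointwise order, among the $\psi_{q,q'}$.*

*(ii) Vertices $y,z$ are adjacent if and only if $\|\pi_y-\pi_z\|_\infty=1$.*

*(iii) If $\psi_{q,q'}=\pi_y$, then $c(y)$ is the unique $a$ with $\langle e_q,A^RD_aA^Re_{q'}\rangle>0$.*

**Theorem 3.** *Assume (A1–A3). There are sets $\mathcal T_n$ of labelled graphs with $\Pr((G,c)\in\mathcal T_n)\to1$, and a deterministic algorithm running in time $n^{O(\log m)}$, with the following property. For every $(G,c)\in\mathcal T_n$, given the counts $N(w)$ for words with at most $2\ell+2$ letters, the algorithm returns $(G,c)$ up to a renaming of vertices.*

*In particular, two members of $\mathcal T_n$ with the same law on $2\ell+2$ consecutive outputs are isomorphic.*

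**Remark.** This is identifiability within a set of probability $1-o(1)$. We do not claim strict identifiability among all nonnegative realizations.

## 5 Learning an aliased walk

The learner knows $n$, $d$ and the output densities, and observes $Y_0,\dots,Y_{T-1}$.

**High level description.**

- (i) Estimate the moments (3) and round them to integers.
- (ii) Compute the representation of Lemma 5.
- (iii) Find landmarks by Algorithm 1.
- (iv) Recover the vertices, edges and labels by Lemma 9.

### 5.1 Moments

For $w=w_0\cdots w_k$, let $\hat N(w)$ be the integer nearest to
$$\frac{nd^k}{T-k}\sum_{t=0}^{T-k-1}\ \prod_{i=0}^k\varphi_{w_i}(Y_{t+i}).$$

**Lemma 10.** *Assume (A1) and (G2), and let $T\ge n^3(md^2\kappa^2)^{2\ell+2}$. With probability $1-O(\log n/n)$, we have $\hat N(w)=N(w)$ for all words with at most $2\ell+2$ letters.*

### 5.2 Recovering the transition matrix

After step (i), no statistical error remains. This gives our main result.

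**Theorem 4.** *Assume (A1–A3). There is an absolute constant $C$ such that, given one output sequence of length $T=\lceil n^{C\log(dm\kappa)}\rceil$, steps (i)–(iv) run in time polynomial in $T$. With probability $1-o(1)$, they return the exact transition matrix and the output distribution of every state, up to a permutation of the states.*

**Remark.** The result is asymptotic, and its constants are far from practical. The proof uses reversibility in Lemma 5, equal transition probabilities for rounding, and three independent splits of the labels in Theorem 1. It does not cover directed graphs, general real weights, $d<30$, or $2\le m\le5$.

## A Proofs for Section 3 (Spanning the state space)

### A.1 Proof of Lemma 1

Put $p=2\alpha$ and $\mu=(d-1)p\ge4$. Call a time $t\in\{0,\dots,L\}$ *forced* if $t\equiv2\pmod4$, and *free* if $t\equiv3\pmod 4$. For a vector $s$ of bits indexed by the free times, let
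$$z_s=\mu^{-L/2}J_0AJ_1A\cdots AJ_L\mathbf 1,\qquad J_t=\begin{cases}F&t\equiv0,1\pmod 4,\\ S'&t\text{ forced, or }t\text{ free and }s_t=1,\\ F'&t\text{ free and }s_t=0.\end{cases}$$
Let $Z$ be the span of the $z_s$. It has the stated support and dependence.

Put $\Psi=\mathbb E_s\,z_sz_s^{\mathsf T}$, with $s$ uniform. Since $\dim Z\ge(\operatorname{tr}\Psi)^2/\|\Psi\|_F^2$, Markov's inequality reduces the lemma to
$$\mathbb E\big[\|\Psi\|_F^2\,\mathbb 1_{\rm(G1)}\big]=O(n),\qquad\operatorname{tr}\Psi\ge pn/2\quad\text{w.h.p.} \tag{5}$$

**Expansion in walks.** The diagonals of $J_t$ and $J_{t+2}$ have disjoint supports. So only non-backtracking walks contribute to $z_s$, and all walks in this proof are non-backtracking. For two walks of length $L$, put
$$\zeta(\gamma,\gamma')=\mathbb E_s\prod_{t=0}^LJ_t(\gamma(t))\,J_t(\gamma'(t)),$$
where $J_t(v)$ denotes a diagonal entry. Then $\Psi_{ij}=\mu^{-L}\sum\zeta(\gamma,\gamma')$, summed over $\gamma(0)=i$ and $\gamma'(0)=j$.

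The *weight* of a quadruple of walks is
$$\mu^{-2L}\,\mathbb E_c[\zeta(\gamma_1,\gamma_2)\zeta(\gamma_3,\gamma_4)].$$
It depends only on the *shape* of the quadruple, that is, on the quadruple up to renaming vertices. Let $\Gamma$ be the union of the four walks. In our sums it has at most two components. We use the following parameters of a shape:

- $\nu$ is the number of vertices of $\Gamma$, and $x$ is its cycle rank.
- $\chi$ is the number of vertices minus the number of edges, so $\chi+x$ is the number of components.
- $y=\sum_v(m_v-2)_+$, where $m_v$ is the total number of visits to $v$.
- $b$ is the number of free times with $\gamma_1(t)\ne\gamma_2(t)$, and $b'$ is the same for $\gamma_3,\gamma_4$.
- $\Delta=b+b'+y$.

The graph $\Gamma$ has at most eight leaves. Hence the degrees of its vertices of degree other than two sum to $O(x+1)$.

**The weight of a shape.** The weight is zero if some vertex is required to lie in both $C_1\cup C_2$ and $C_3\cup C_4$. Otherwise it equals $\mu^{-2L}p^\nu$ times the probability, over two independent bit vectors, that every vertex receives an even number of factors $S'$. Consider a shape of nonzero weight.

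We claim that only $O(x+1)$ vertices are visited once. A vertex visited at a forced time must be visited again. So along each walk, singly visited vertices form runs of length at most three. Each run is joined to a multiply visited vertex $v$ by an edge that is traversed only once. Another visit to $v$ either is an end of a walk or uses two further edges at $v$. Thus $v$ is an end of a walk or has degree at least three. Only $O(x+1)$ edges meet such vertices, which proves the claim. Counting all $4(L+1)$ visits now gives
$$\nu\le2L-y/2+O(x+1). \tag{6}$$

The evenness conditions form a linear system over $\mathbb F_2$, in which the bit $s_t$ has column $e_{\gamma_1(t)}+e_{\gamma_2(t)}$. The $b$ nonzero columns are the edges of a loopless multigraph that covers at least $(2b-y)/2$ vertices. A spanning forest of it has at least $(2b-y)/4$ edges, and these columns are independent. The same holds for $b'$. So the system is satisfied with probability at most
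$$2^{-(b+b'-y)/4}. \tag{7}$$

Next we count copies of $\Gamma$ in the configuration model. Let $E=\nu-\chi=O(\log n)$ be its number of edges. There are at most $n^\nu d^\nu(d-1)^{2E-\nu}$ choices of vertices and half-edges. Each is realized with probability $(1+o(1))(nd)^{-E}$. Conditioning on simplicity costs a constant factor (Bollobás, 1980). The expected number of embeddings of $\Gamma$ in $G$ is therefore at most
$$C^{x+1}n^\chi(d-1)^\nu. \tag{8}$$

By (6)–(8) and $\mu\ge4$, the expected total weight of all quadruples with a given shape is at most
$$C^{x+1}\,n^\chi\,2^{-\Delta/4}. \tag{9}$$

**The number of shapes.** Under (G1), at most $L^{C(x+1)}$ shapes have cycle rank $x$. Indeed, $\Gamma$ is a subdivision of a multigraph with $O(x+1)$ edges, which gives $L^{O(x+1)}$ choices. Cut each walk into $O(1)$ pieces of length at most $g$. Each piece lies in a ball with at most one cycle. Such a ball contains at most two non-backtracking walks with given ends and length. Given $\Gamma$, there are thus $L^{O(1)}$ choices for the walks.

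**The Frobenius norm.** The expectation $\mathbb E_c\|\Psi\|_F^2$ is the total weight of the quadruples with $\gamma_1(0)=\gamma_3(0)$ and $\gamma_2(0)=\gamma_4(0)$.

If $\Gamma$ is disconnected, then $b=b'=L/4$, so $2^{-\Delta/4}\le n^{-2}$. By (9), these shapes contribute at most $\sum_{x\ge0}L^{C(x+1)}n^{-x}=L^{O(1)}$. Connected shapes with $x\ge1$ contribute at most $\sum_{x\ge1}L^{C(x+1)}n^{1-x}=L^{O(1)}$.

It remains to treat trees. We claim that at most $(\Delta+2)^C$ tree shapes have a given value of $\Delta$. For $\Delta\ge L/8$, this follows from the general count, so let $\Delta<L/8$.

In a tree, the times at which $\gamma_1$ and $\gamma_2$ agree form an interval. This interval omits at most $4b+6$ times, so it is nonempty. The same holds for $\gamma_3,\gamma_4$ with $b'$. The walks $\gamma_1$ and $\gamma_3$ agree up to some time $u$ and are disjoint afterwards. Each time $t\le u$ lying in both intervals gives a vertex with four visits. Hence $u=O(\Delta+1)$.

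The shape of $\gamma_1\cup\gamma_3$ is determined by $u$. The rest is obtained by attaching four segments of length $O(\Delta+1)$, namely the parts of $\gamma_2$ and $\gamma_4$ outside the intervals. Each segment is determined by its length and by its last vertex in the tree built so far, since it cannot return after leaving. That tree is a union of at most six paths, so there are $O(\Delta+1)$ choices for this vertex. This proves the claim.

By (9), trees contribute at most $Cn\sum_\Delta(\Delta+2)^C2^{-\Delta/4}=O(n)$. This is the first part of (5).

**The trace.** We have $\operatorname{tr}\Psi=\mu^{-L}\sum\zeta(\gamma,\gamma')$, summed over pairs with a common start. Every term has nonnegative mean, and $\mathbb E_c\zeta(\gamma,\gamma)=p^{L+1}$ if $\gamma$ is self-avoiding.

There are $nd(d-1)^{L-1}$ walks of length $L$. Apply (8) to the initial segment of a walk up to its first repeated vertex. This shows that the expected number of walks that are not self-avoiding is $O(L^2(d-1)^L)$. So w.h.p. at least $n(d-1)^L$ walks are self-avoiding, and then $\mathbb E_c\operatorname{tr}\Psi\ge pn$.

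Given $G$, terms on disjoint vertex sets are independent. Since the means are nonnegative, $\operatorname{Var}_c(\operatorname{tr}\Psi)$ is at most the total weight of connected quadruples. By (9) and the count of shapes, its expectation on the event (G1) is at most $nL^{O(1)}$. Chebyshev's inequality gives the second part of (5). ∎

### A.2 Proof of Lemma 2

Let $U_t=e^{\mathrm itA}$ and $\Theta(X)=\tau^{-1}\sum_{t=1}^\tau U_tXU_t^*$, where $\tau$ is a large constant. Then
$$\|\Theta(X)\|_F^2=\tau^{-2}\sum_{t,t'}\operatorname{tr}\big(X^*U_{t-t'}XU_{t-t'}^*\big). \tag{10}$$

On the infinite $d$-regular tree, the entry of $e^{\mathrm itA}$ between vertices at distance $k$ is a number $u_k(t)$. If $n_k$ is the size of a sphere of radius $k$, then $\sum_kn_k|u_k(t)|^2=1$. The spectral measure of the tree is absolutely continuous (Kesten, 1959). So by the Riemann–Lebesgue lemma, $u_k(t)\to0$ as $|t|\to\infty$ for each $k$.

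On $G$, put $Q_t=\sum_k|u_k(t)|^2B_k$. By (G2) and the recursion for $B_k$, the norm of $B_k/n_k$ on $\mathbf 1^\perp$ tends to zero as $k\to\infty$, uniformly in $G$. This norm is always at most one. Hence the norm of $Q_t$ on $\mathbf 1^\perp$ tends to zero as $|t|\to\infty$, uniformly in $G$.

Now fix $t$. Taylor polynomials approximate $e^{\mathrm it\lambda}$ uniformly on $[-d,d]$, and almost all balls of any fixed radius are trees. Therefore
$$\sum_{i,j}\big||U_t(i,j)|^2-Q_t(i,j)\big|=o(n),\qquad\sum_i|U_t(i,i)-u_0(t)|=o(n). \tag{11}$$
Below, $\eta_\tau$ denotes a quantity that does not depend on $n$ and tends to zero as $\tau\to\infty$.

Let $\Pi$ be the orthogonal projection onto $Z$, and let $\delta'=\dim Z/n$. Write
$$\Xi\Pi\Xi=\delta'I+\operatorname{diag}(y)+X,$$
where $X$ has zero diagonal. The vector $y$ is deterministic, with $y\perp\mathbf 1$ and $\|y\|_\infty\le1$. By (10) and (11),
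$$\|\Theta(\operatorname{diag}y)\|_F^2=\tau^{-2}\sum_{t,t'}\langle y,Q_{t-t'}y\rangle+o(n)\le(\eta_\tau+o(1))n .$$

The products $\Xi_{ii}\Xi_{jj}$ with $i<j$ are orthonormal random variables, and $\sum_j\Pi_{ij}^2\le1$. Using (10) and (11) again,
$$\mathbb E\|\Theta(X)\|_F^2\le2\sum_{i\ne j}\Pi_{ij}^2\|\Theta(e_ie_j^{\mathsf T})\|_F^2\le2\tau^{-2}\sum_{t,t'}\sum_i|U_{t-t'}(i,i)|\le(\eta_\tau+o(1))n .$$
Thus $\mathbb E\|\Theta(\Xi\Pi\Xi)-\delta'I\|_F^2\le(\eta_\tau+o(1))n$.

Choose $\tau$ large. Then replace $U_1,\dots,U_\tau$ in $\Theta(\Xi\Pi\Xi)$ by Taylor polynomials of a large constant degree $h$. The resulting matrix $X'$ satisfies
$$\mathbb E\|X'-\delta'I\|_F^2\le\varepsilon^2\delta^2n,$$
and its columns lie in the complexification of $\mathcal K_h(\Xi Z)$. Since $\|X'-\delta'I\|_F^2\ge\delta^2\dim\ker X'$, Markov's inequality finishes the proof. ∎

### A.3 Proof of Lemma 3

Start with the space $U$. While its support contains an unexamined $j\in J$, examine whether $j\in\Omega$. If so, impose $v_j=0$, which lowers the dimension by one.

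The current space always contains $U_\Omega$. At the end it vanishes on all unexamined elements of $J$. So if $|J\cap\operatorname{supp}U_\Omega|\ge s$, at least $\lceil s\rceil$ elements were examined, with at most $\dim U\le qs/2$ successes. Each examination succeeds with conditional probability $q$, and Chernoff's bound gives the claim. ∎

### A.4 Proof of Lemma 4

Fix $G$ satisfying (G1–G2). Write $M=M'\cup M''$, where $M'$ and $M''$ are independent and each contains every vertex independently with probability $q$. Here $(1-q)^2=1-2\alpha$.

Let $h_0$ be given by Lemma 2 for $\delta=q/4$ and $\varepsilon=q\beta/4$. Sign changes preserve $\mathbb R^Q$, so for this subspace the conclusion of Lemma 2 is deterministic:
$$\dim W_{h_0}(Q)\le q\beta n/4\qquad\text{whenever }|Q|\ge qn/4.$$
Choose $\varepsilon_0\le\min(q/4,\beta/2)$ so small that at most $e^{q\beta n/32}$ sets have size at most $\varepsilon_0n$.

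W.h.p. $|M'|\ge qn/2$. Fix such an $M'$ and a set $\Lambda$ with $|\Lambda|\le\varepsilon_0n$. Apply Lemma 3 with
$$U=W_{h_0}(M'\setminus\Lambda),\qquad J=[n]\setminus\Lambda,\qquad\Omega=M''\setminus\Lambda,\qquad s=\beta n/2 .$$
We have $W_{h_0}(M\setminus\Lambda)\subset U_\Omega$. Except with probability $e^{-q\beta n/16}$, its support therefore has size at most $s+|\Lambda|\le\beta n$. A union bound over $\Lambda$ completes the proof. ∎

### A.5 Proof of Theorem 1

Fix $0<\varepsilon\le\varepsilon_0/8$, and take $Z$ from Lemma 1. Given the data that determine $Z$, the matrix $S$ acts on $\mathbb R^{C_1\cup C_2}$ by independent uniform signs. By Lemmas 1 and 2, there is a constant $h$ such that, with probability at least $1-2\varepsilon-o(1)$, the space
$$U=\mathcal K_h(SZ)^\perp\ \supset\ V_{L+h}^\perp$$
has dimension at most $\varepsilon n$.

The space $U$ does not depend on how $M$ is split. Apply Lemma 3 to $U\cap\mathbb R^M$, with $J=M$, $q=1/2$ and $s=4\varepsilon n$, once for $\Omega=C_6$ and once for $\Omega=C_5$. Except with probability $o(1)$, the supports of $U\cap\mathbb R^{C_5}$ and $U\cap\mathbb R^{C_6}$ then lie in a set $\Lambda$ of size at most $8\varepsilon n\le\varepsilon_0n$.

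Let $\xi\perp V_\ell$, $i\in\{5,6\}$ and $j\le\ell-L-h$. Since $A^jE_iV_{L+h}\subset V_\ell$, we have $E_iA^j\xi\in U\cap\mathbb R^{C_i}$. Hence $A^j\xi$ vanishes on $M\setminus\Lambda$. It follows that
$$A^j\xi\in W_{h_0}(M\setminus\Lambda)\qquad\text{for }0\le j\le\ell-L-h-h_0.$$

By Lemma 4, each of these vectors has support of size at most $\beta n$. The range of $j$ exceeds $\log_2n$, so (2) forces $\xi=0$. Thus $\Pr(V_\ell\ne\mathbb R^n)\le2\varepsilon+o(1)$, and $\varepsilon$ was arbitrarily small. ∎

## B Proofs for Section 4 (Minimality and Identifiability)

### B.1 Proof of Theorem 2

Since $A$ is symmetric, words $u,w$ with $\ell+1$ letters satisfy
$$\begin{aligned}\langle x_u,Ax_w\rangle&=N(u_\ell\cdots u_0\,w_0\cdots w_\ell),\\ \langle x_u,x_w\rangle&=\mathbb 1\{u_0=w_0\}\,N(u_\ell\cdots u_1\,w_0\cdots w_\ell).\end{aligned} \tag{12}$$
For fixed $d\ge3$, the adjacency matrix of a random $d$-regular graph is invertible w.h.p. (Huang, 2021). By Theorem 1, the matrix $(\langle x_u,Ax_w\rangle)_{u,w}$ therefore has rank $n$ w.h.p.

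By (3), its $(u,w)$ entry is a fixed multiple of the expectation of a product of two factors. One depends on $u$ and $Y_0,\dots,Y_\ell$, and the other on $w$ and $Y_{\ell+1},\dots,Y_{2\ell+1}$. In any HMM, these are conditionally independent given the state at time $\ell$. So the rank is at most the number of states. ∎

### B.2 Proof of Lemma 5

By (12), the Gram matrix of the $m^{\ell+1}$ vectors $x_w$ is known. Gaussian elimination on it selects $n$ independent vectors, which we take as the columns of $\Phi$.

The counts also give $\Phi^{\mathsf T}A\Phi$ and $\Phi^{\mathsf T}\mathbf 1$. They give $\Phi^{\mathsf T}D_a\Phi$ because $D_ax_w=\mathbb 1\{w_0=a\}x_w$. Multiply each on the left by $(\Phi^{\mathsf T}\Phi)^{-1}$. The input integers have $O(\log n)$ bits, so exact arithmetic takes polynomial time. ∎

### B.3 Proof of Lemma 6

We begin with a *splitting property*. Suppose $\operatorname{supp}W$ is divided into two parts at distance more than $2\rho$. Then the restriction of any $v\in W$ to either part lies in $W$. Indeed, for $j\le\rho$ the images of the two restrictions under $A^j$ have disjoint supports. In particular, $W$ is the orthogonal sum of the spaces $W\cap\mathbb R^Q$ over the clusters $Q$.

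Assume (G3) and the conclusion of Lemma 4, and put $k=\rho-h_0$. For $d\ge30$ we have $\log(d-6)/\log(d-1)>0.94$, so $(d-6)^k\ge(\log n)^{3/4}$.

Let $Q_0$ be a cluster. A generic $v\in W\cap\mathbb R^{Q_0}$ has support $Q_0$. Put $Q_j=\operatorname{supp}A^jv$ for $j\le k$. Since $A^jv\in W_{h_0}(M)$, the set $Q_k$ avoids $M$, and the sequence has the following properties:

- $Q_0$ is connected when vertices within distance $2r$ are joined.
- Every $Q_j$ has at most $\beta n$ vertices.
- $Q_{j+1}$ consists of neighbours of $Q_j$, and it contains every vertex with exactly one neighbour in $Q_j$.

These three properties depend only on $G$. We count the sequences that have them and satisfy $|Q_k|=t$.

By (G3), $|Q_j|\le t(d-6)^{j-k}$. The number of possible $Q_0$ of size $a$ is at most $n(ed^{2r+1})^a$. Since $a\le t(\log n)^{-3/4}$, there are at most $ne^{o(t)}$ choices of $Q_0$. Given $Q_j$, there are at most $2^{3|Q_j|}$ choices of $Q_{j+1}$. So each $Q_0$ has at most $2^{3t/(d-7)}\le e^{0.091t}$ continuations.

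A given set of size $t$ avoids $M$ with probability at most $(9/11)^t\le e^{-0.2t}$. Summing $ne^{-0.1t}$ over $t\ge20\log n$ gives $O(1/n)$. Hence w.h.p. every cluster has $t<20\log n$, and so $|Q_0|\le20(\log n)^{1/4}$. ∎

### B.4 Proof of Lemma 7

Let $q$ be a vertex whose ball of radius $4r$ is a tree, and root this tree at $q$. Call $q$ *good* if:

- the ball of radius $\rho$ around $q$ avoids $M$;
- every $x$ with $1\le\operatorname{dist}(q,x)\le3r$ has a descendant in $M$ exactly $\rho$ levels below it.

The two conditions concern disjoint sets of vertices. So $q$ is good with probability at least
$$(2/3)^{2(d-1)^\rho}\Big(1-d^{3r+1}(9/11)^{(d-1)^\rho}\Big)\ge\exp\big(-(\log n)^{0.8}\big).$$

Under the conclusion of Lemma 6, every good $q$ is a landmark. The first condition gives $e_q\in W$. Suppose another vertex $y\in\operatorname{supp}W$ lies within distance $2r$ of $q$. Join vertices of $\operatorname{supp}W$ at distance at most $2\rho$, and consider the component of $y$. It lies in a cluster, so its diameter is at most $40\rho(\log n)^{1/4}\le r$. By the splitting property, some $v\in W$ has $v(y)\ne0$ and is supported within distance $3r$ of $q$.

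Let $x$ be a point of $\operatorname{supp}v$ farthest from $q$. Then $x\neq q$. Every descendant $z$ exactly $\rho$ levels below $x$ satisfies $(A^\rho v)(z)=v(x)\ne0$. One of these descendants lies in $M$, which contradicts $v\in W$.

Finally, fix a branch. For each vertex on level $R-4r$, choose one descendant on level $R$. This gives $(d-1)^{R-4r-1}$ vertices whose balls of radius $4r$ are disjoint trees, so they are good independently. Since $R\gg(\log n)^{0.8}$, the probability that none is good is $n^{-\omega(1)}$. Take a union bound over the at most $nd$ branches. ∎

### B.5 Proof of Lemma 8

**Running time.** Find the spaces $W(\lambda)$ by imposing the equations for $O_1,\dots,O_r$ in turn and discarding zero spaces. The operators are self-adjoint. So at each stage the surviving spaces are mutually orthogonal, and there are at most $n$ of them. Each has $2d^r+1=n^{o(1)}$ extensions. Every space is the kernel of a rational system of polynomial size, so the total time is polynomial.

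**Preparation.** Assume (G1) and the conclusion of Lemma 6. If $\operatorname{dist}(o,x)\le g/2$, then level $k\le g/2$ of a branch at $x$ in $G_o$ has $(d-1)^{k-1}$ vertices. By Hoeffding's inequality and a union bound, w.h.p. each such level with $r/2\le k\le r$ has at least a tenth of its vertices in $C_1\cup C_2$, and at least a tenth in $C_3\cup C_4$. Condition on $G$ and the three unions of classes, with these properties.

A sum of $h$ independent uniform signs takes any given value with probability at most $h^{-1/2}$. Since $r^2\gg\log n$,
$$\prod_{r/2\le k\le r}\big(10(d-1)^{1-k}\big)^{1/2}\le n^{-3}. \tag{13}$$

The matrix $B_kS'B_k$ vanishes between vertices at distance more than $2r$. So each $O_k$ preserves $W\cap\mathbb R^Q$ for every cluster $Q$. Its restriction there depends only on the signs of $S'$ within distance $r$ of $Q$. Consequently, each $W(\lambda)$ is the sum of its intersections with the spaces $\mathbb R^Q$.

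**Every landmark is returned.** For a landmark $q$,
$$O_ke_q=\lambda_ke_q,\qquad\lambda_k=\sum_{y:\ \operatorname{dist}(q,y)=k}S'_{yy}.$$
Condition on the signs of $S'$ outside the ball of radius $r$ around $q$. This fixes the operators on all other clusters, which have at most $n$ joint eigenvalue tuples in total. The $\lambda_k$ are still independent sums of signs. By (13), the probability that $\lambda$ equals one of those tuples is at most $n^{-2}$.

So w.h.p. $e_q$ is a candidate for every landmark $q$. It passes (4), because $B_ke_q$ has entries in $\{0,1\}$.

**Only coordinate vectors are returned.** Condition also on $S'$. This fixes the at most $n$ candidates, while the signs of $S$ remain independent. Let $v$ be a candidate that is not a coordinate vector. Since $\|v\|=1$, none of its entries equals $1$.

The support of $v$ lies in one cluster, whose diameter is $O((\log n)^{0.85})$. Fix $o$ in the support. Let $x$ be a support point farthest in $G_o$ from the cycle of $G_o$, or from $o$ if there is no cycle. Then some branch at $x$ in $G_o$ is disjoint from the support.

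All walks of length at most $r$ from the support stay in $G_o$. So for $y$ on level $k\le r$ of this branch,
$$(B_kv)(y)=v(x)\notin\{0,1\},\qquad(B_jv)(y)=0\quad(j<k).$$
The $k$-th equation of (4) reads
$$\sum_yS_{yy}\big[(B_kv)(y)^2-(B_kv)(y)\big]=0 .$$
The signs on level $k$ enter this equation with a common nonzero coefficient, and they do not enter the earlier equations.

Condition on the signs outside levels $r/2,\dots,r$ of the branch, and then reveal these levels in order. By (13), $v$ passes with probability at most $n^{-3}$. A union bound over the candidates completes the proof. ∎

### B.6 Proof of Lemma 9

All paths used below have length $O(R)$ and start within distance $R$ of $y$, so they stay in $G_y$.

Let $z\ne y$. Choose a branch at $y$ that does not contain $z$, and choose $p\in\mathcal L$ on its level $R$. A path of length at most $R+2$ from $p$ to $z$ must pass through $y$. Therefore
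$$\pi_y(p)=R,\qquad\pi_z(p)=R+\min\{2,\operatorname{dist}(y,z)\}.$$
By symmetry, the profiles are distinct and pairwise incomparable. Also $\|\pi_y-\pi_z\|_\infty\le\operatorname{dist}(y,z)$, which gives (ii).

Call $z$ a *midpoint* of $q,q'$ if it is at distance $R$ from both. Every pair at distance $2R$ has a midpoint. By the triangle inequality,
$$\psi_{q,q'}\le\pi_z\qquad\text{for every midpoint }z. \tag{14}$$

Given $y$, take $q,q'\in\mathcal L$ on level $R$ of two different branches at $y$. They are at distance $2R$, with midpoint $y$. We claim that $\psi_{q,q'}=\pi_y$. If $\psi_{q,q'}(p)=R+2$, equality at $p$ follows from (14). Otherwise $p$ is within distance $2R+1$ of both $q$ and $q'$. It lies outside one of the two branches, say that of $q$. Then $\operatorname{dist}(q,p)=R+\operatorname{dist}(y,p)$, and equality follows again.

So every profile occurs among the $\psi_{q,q'}$, and every $\psi_{q,q'}$ lies below a profile. Together with incomparability, this proves (i).

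If $\psi_{q,q'}=\pi_y$, then (14) and incomparability show that $y$ is the only midpoint. The inner product in (iii) counts the shortest paths from $q$ to $q'$ whose midpoint has label $a$. This proves (iii). ∎

### B.7 Proof of Theorem 3

Let $\mathcal T_n$ be the set on which (G1–G3) and the conclusions of Theorem 1 and Lemmas 7 and 8 hold. It has probability $1-o(1)$.

On $\mathcal T_n$, apply Lemma 5, Algorithm 1 and Lemma 9 in turn. The first step takes time $n^{O(\log m)}$ and the others take polynomial time. The last assertion follows from (3). ∎

## C Proofs for Section 5 (Learning)

### C.1 Proof of Lemma 10

Fix $w=w_0\cdots w_k$ with $k\le2\ell+1$, and put $\Upsilon_t=\prod_{i=0}^k\varphi_{w_i}(Y_{t+i})$. This sequence is stationary, and $|\Upsilon_t|\le\kappa^{k+1}$.

By (G2), the matrix $A/d$ has norm at most $1/2$ on $\mathbf 1^\perp$. For $t>k$, conditioning on $X_k$ and $X_t$ gives
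$$|\operatorname{Cov}(\Upsilon_0,\Upsilon_t)|\le\kappa^{2k+2}\,2^{-(t-k)}.$$
Before rounding, the estimator therefore has mean $N(w)$ and variance $O(\ell\,n^2(d\kappa)^{2k+2}/T)$.

Rounding is correct if the error is below $1/2$. There are at most $2m^{2\ell+2}$ words. Chebyshev's inequality and a union bound give failure probability $O(\ell/n)$. ∎

### C.2 Proof of Theorem 4

Since $2\ell+2\le36\log_2n+4$, the hypothesis of Lemma 10 holds when $C$ is a large enough absolute constant. W.h.p. $(G,c)\in\mathcal T_n$, and then w.h.p. all the rounded counts are correct. Computing them takes time polynomial in $T$.

Theorem 3 then recovers $(G,c)$ up to a renaming of vertices. This gives the transition matrix $A/d$ and the output distribution of every state. If the counts are incorrect or the model is atypical, we stop the algorithm at the same time bound. ∎
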